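\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rNS}{\mathrm{NS}}

\begin{document}

\title{Entangled Transmitters Raise the Degrees of Freedom of a $K$-User Gaussian Interference Channel from $O(1)$ to $\Theta(K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We show that entanglement shared only among the transmitters can change the degrees of freedom (DoF) of a classical Gaussian interference channel with fixed gains.
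Consider the real $K$-user channel with unit cross gains and direct gain $d$.
For every integer $d\geq3$, classical codes achieve at most $d^2$ DoF, regardless of $K$, while local measurements on GHZ-type states achieve at least $K/23$.
The entangled DoF per user tends to $1/2$ as the integer $d$ grows, uniformly in $K$, and no-signaling transmitters cannot exceed $1/2$.
The gain is thus linear in $K$, which is the largest possible order.
For each fixed integer $d\geq 3$, we also determine the sum capacity up to a constant factor at every power and every entanglement depth.
The DoF gain is unbounded in $K$ for every rational $d\notin\{0,1,2\}$ and is absent for irrational $d$.
The separation for integer $d\geq3$ extends to bounded product-form fading and, at a fixed high power, to sufficiently small perturbations of all gains.
This confirms, for interference channels, a conjecture of Nam \emph{et al.} on quantum advantage in Gaussian fading channels.
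\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{ntanglement} lets separated parties coordinate their actions in ways that shared randomness does not.
In a communication network, this coordination can raise the Shannon capacity even though the messages, the channel and the receivers are all classical.
The effect has been studied for interference channels (ICs) \cite{quek,hawellek} and multiple access channels (MACs) \cite{leditzky,seshadri,pereg}.

The channels that exhibit an advantage in these works are built from nonlocal games.
Nam \emph{et al.} \cite{nam} gave a general version of the construction and interpreted the winning condition as interference alignment.
They conjectured that Gaussian fading channels also admit a quantum advantage when their gains have a similar structure.
There is an evident obstacle.
A game channel tests a winning condition and penalizes the inputs that fail it, whereas a Gaussian channel only adds its inputs.

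The effect of alignment on a Gaussian network is measured by the degrees of freedom (DoF), the coefficient of $\frac12\log P$ in the sum capacity at high power $P$.
We therefore ask \emph{whether entangled transmitters can align interference that no classical code can align, and thereby increase the DoF}.

Classically, a fully connected $K$-user IC has at most $K/2$ DoF \cite{hm}.
This bound is attained for generic time-varying gains \cite{cj} and for almost all constant gains \cite{motahari}, but not for rational gains when $K\geq3$ \cite{eo}; see also \cite{wsv,sb}.
The standard test case is the symmetric channel \cite{jv,oen,jnam},
\begin{equation}\label{eq:channel}
Y_i=dX_i+\sum_{i'\neq i}X_{i'}+Z_i,\qquad i=1,\dots,K.
\end{equation}
Alignment of digits approaches $K/2$ DoF when $d$ is an integer much larger than $K$ \cite{cjs}.
The size of $d$ is needed there to absorb the carries produced by adding $K-1$ interferers.

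In this work, we show that carries are a real obstruction for classical transmitters and that entanglement overcomes it.
For $d=3$ and every $K\geq2$, the classical and quantum DoF satisfy
\begin{equation}
D^{\rC}\leq 9,\qquad D^{\rQ}\geq K/23 .
\end{equation}
No classical code improves on time division by more than a constant factor, while entanglement gives every user a constant fraction of its interference-free capacity.
Our results are as follows.
\begin{itemize}
\item For every integer $d\geq3$, we have $D^{\rC}\leq d^2$ and $D^{\rQ}=\Theta(K)$. Moreover, $D^{\rQ}/K$ approaches the no-signaling bound $1/2$ as $d$ grows (Theorem~\ref{thm:main}).
\item For fixed integer $d\geq3$, if at most $k$ transmitters are entangled with one another, the sum capacity is $\Theta(k\log(1+KP/k))$, uniformly in $K$, $k$ and $P$ (Theorem~\ref{thm:depth}).
\item The ratio $D^{\rQ}/D^{\rC}$ is unbounded in $K$ for every rational $d\notin\{0,1,2\}$ and equals one for irrational $d$ (Theorem~\ref{thm:gains}). The only unresolved value is $d=2$.
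\item The advantage holds for a class of Gaussian fading ICs built on these integer gains, as conjectured in \cite{nam} (Corollary~\ref{cor:fading}).
\end{itemize}
A DoF gain is necessarily confined to a set of constant channel matrices of measure zero (Remark~\ref{rmk:generic}).
At a fixed high power, however, the gain in sum capacity holds on an open set.

Large gains are known in other settings.
Yao and Jafar \cite{yjcsit} obtained exponential gains from entangled transmitters on finite-alphabet MACs with causal state information, where a game is encoded in the state-dependent interference.
For MACs without state, they report that earlier entanglement gains did not exceed $6\%$.
No-signaling boxes that are also shared with the \emph{receivers} help on the binary adder channel \cite{ff}, give a factor approaching $K$ on specially designed MACs \cite{yjmac}, and increase the DoF of some broadcast channels \cite{yjdof}.
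Such boxes need not be quantum.
To our knowledge, no earlier work shows a DoF gain on a Gaussian IC from entanglement between its transmitters.

Our proofs draw on several known ideas.
The addition of local phases on a Greenberger--Horne--Zeilinger (GHZ) state underlies the parity game \cite{mermin,bbt} and the multiparty protocol of \cite{bdht}.
We combine it with the sine-shaped amplitudes used in phase estimation \cite{bw} and with Riesz products \cite{zygmund}.
Distributions with compactly supported characteristic functions were used for secrecy over additive channels in \cite{vkt}.
The converses use entropic sumset methods \cite{km}, following the use of additive combinatorics for ICs in \cite{eo,wsv,sb}.

Section II describes the model.
Section III gives an example, states the results, and proves their converse and achievability parts.
Section IV discusses what remains open.

\section{System model and Preliminaries}

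\emph{Notation}:
We write $[K]=\{1,\dots,K\}$, $X_J=(X_i)_{i\in J}$, $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$ and $x_+=\max\{x,0\}$.
Logarithms are natural unless bits are specified.
Entropy and differential entropy are denoted by $H$ and $h$.
The Fourier transform is $\hat f(\xi)=\int f(x)\ee(\xi x)\,dx$.
In converse proofs we omit the superscript $n$ from length-$n$ vectors.

\subsection{Communication over Gaussian IC with transmitter cooperation}
We consider \eqref{eq:channel} with $K\geq2$, $d\in\mathbb R$, real inputs, and independent standard Gaussian noises.
The channel is memoryless and has no feedback.
It is convenient to write it as
\begin{equation}\label{eq:kappa}
Y_i=S+\kappa X_i+Z_i,\qquad S:=\sum_{i\in[K]}X_i,\quad \kappa:=d-1.
\end{equation}

\begin{definition}
A conditional distribution $P_{X_{[K]}|Q_{[K]}}$ is called
\begin{enumerate}
\item a classical cooperation if it is a mixture of products $\prod_iP_{X_i|Q_i}$, with weights that do not depend on $Q_{[K]}$;
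\item a quantum cooperation if there is a finite-dimensional $K$-partite state $\rho$ such that each $X_i$ is the outcome of a positive operator-valued measure (POVM), chosen according to $Q_i$, on the $i$-th part of $\rho$;
\item a no-signaling cooperation if, for every $J\subseteq[K]$, the law of $X_J$ given $Q_{[K]}$ depends only on $Q_J$.
\end{enumerate}
A quantum cooperation has \emph{depth at most $k$} \cite{sm} if $\rho$ is a mixture of states, each of which is a product over some partition of $[K]$ into groups of size at most $k$.
\end{definition}

We use the standard no-signaling condition on all subsets $J$.
In \cite{nam}, it is stated for single parties.

Transmitter $i$ has a message $M_i$ of rate $R_i$, and the messages are independent and uniform.
For $r\in\{\rC,\rQ,\rNS\}$, an $(n,R_{[K]},r)$-code consists of a cooperation $P_{X^n_{[K]}|M_{[K]}}$ of type $r$ with $\|X_i^n\|^2\leq nP$ almost surely, and of decoders that estimate $M_i$ from $Y_i^n$ alone.
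The $r$-sum capacity $\Cs^r(P)$ is the supremum of the sum rates achievable with vanishing average error probability.
We write $\Cs^{(k)}(P)$ for the quantum sum capacity with depth at most $k$.
The DoF are
\begin{equation}
D^r:=\limsup_{P\to\infty}\frac{\Cs^r(P)}{\frac12\log P},
\end{equation}
and $D^{\rC}\leq D^{\rQ}\leq D^{\rNS}$.

A cooperation for one channel use gives a code in the usual way.

\begin{lemma}\label{lem:coding}
Let $P_{X_{[K]}|Q_{[K]}}$ be a cooperation of type $r\in\{\rC,\rQ\}$ with real outputs.
Suppose that the $Q_i$ are independent and that $\E X_i^2\leq P$ for all $i$.
Then, on any memoryless IC with real inputs, $\Cs^r(P)\geq\sum_iI(Q_i;Y_i)$.
\end{lemma}
\begin{IEEEproof}
Draw independent codebooks of length $\lfloor(1-\epsilon)n\rfloor$ with i.i.d.\ entries from $P_{Q_i}$.
Apply a fresh copy of the cooperation to each letter, and remain silent in the remaining channel uses.
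Averaged over the codebooks, the pairs of sent letters and outputs of user $i$ are i.i.d., and they are independent of its other codewords.
The point-to-point random coding argument therefore gives vanishing error at every receiver if $R_i<(1-\epsilon)I(Q_i;Y_i)$.
A transmitter whose word has energy above $nP$ sends zeros instead.
This has vanishing probability by the law of large numbers.
Fix good codebooks and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{The parity game}
In the promise-free $K$-party parity game, player $i$ receives a bit $q_i$ and returns a bit $a_i$.
The players win if $\sum_iq_i$ is odd, or if it is even and $\sum_ia_i\equiv\frac12\sum_iq_i\pmod 2$.
Local measurements on a $K$-qubit GHZ state win with certainty, and each answer is uniform given the questions \cite{mermin,bbt}.

\section{Main results}

\subsection{A Gaussian IC that plays the parity game}
The following example shows how a channel that only adds its inputs can reward a winning strategy.

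\begin{example}\label{ex:parity}
Let $d=3$, let the questions be uniform, and put $x_i=q_i+2a_i\in\{0,1,2,3\}$.
The winning condition is exactly $\sum_ix_i\not\equiv2\pmod4$.
Also,
\begin{equation}
3x_i+\sum_{i'\neq i}x_{i'}\equiv 2q_i+\sum_{i'\in[K]}x_{i'}\pmod 4.
\end{equation}
Hence, if the players win and the left side is even, it equals $2q_i$ modulo $4$.
Every receiver obtains its own question with erasure probability $1/2$, whatever the value of $K$.

To include the noise, send $X_i=6(x_i-\frac32)$, which has power $45$.
Rounding recovers the left side unless $|Z_i|\geq 3$, an event of probability less than $0.0027$.
The parity of the rounded value is uniform and independent of $(q_i,Z_i)$.
Fano's inequality then gives $I(Q_i;Y_i)>0.486$ bits.
For $K=128$ and $P=45$, the quantum sum capacity exceeds $62$ bits, whereas \eqref{eq:mainC} below bounds the classical one by $57$ bits.
\end{example}

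The example gives a bounded rate per user.
For a DoF gain, it must be repeated at $\Theta(\log P)$ signal levels.
Simply stacking copies would require $\Theta(\log K)$ guard digits between levels, since the game controls the sum only modulo $4$.
We will instead construct one joint measurement for all levels, with a spacing that does not depend on $K$.

\subsection{Enhancing the degrees of freedom}

\begin{theorem}\label{thm:main}
Let $d\geq3$ be an integer. For every $K\geq2$, we have $D^{\rC}\leq d^2$ and
\begin{equation}\label{eq:mainD}
\max\left\{\frac1{23},\ \frac12-\frac1{\log(d-1)}\right\}\leq\frac{D^{\rQ}}K\leq\frac{D^{\rNS}}K\leq\frac12 .
\end{equation}
Moreover, there is $c_d>0$, depending only on $d$, such that for all $K\geq 2$ and $P>0$,
\begin{align}
\Cs^{\rC}(P)&\leq\frac{d^2}2\log(1+KP),\label{eq:mainC}\\
\Cs^{\rQ}(P)&\geq c_dK\log(1+P).\label{eq:mainQ}
\end{align}
\end{theorem}

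The next theorem shows that a DoF gain of order $K$ requires entanglement among a constant fraction of the transmitters.

\begin{theorem}\label{thm:depth}
Let $d\geq3$ be an integer. For all $K\geq2$, $k\in[K]$ and $P>0$,
\begin{equation}
\frac{c_d}2\leq\frac{\Cs^{(k)}(P)}{k\log(1+KP/k)}\leq\frac{d^2}2 .
\end{equation}
\end{theorem}

Intuitively, $Y_i$ is a sum of $d$ unweighted sums that each contain $X_i$ and about $K/d$ other inputs.
With independent inputs, each such sum carries one DoF, which its members must share.
With GHZ states, the transmitters can hold $S$ near a lattice at many scales simultaneously, with a precision that does not deteriorate as $K$ grows.
We prove the converse first and then the achievability.

\subsubsection{Converse}
The classical bound rests on the following inequality.

\begin{lemma}\label{lem:split}
Let $d$ be a positive integer.
Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^n$ with $\sum_i\E\|X_i\|^2=nE$, and let $Z\sim\mathcal N(0,\sigma^2I_n)$ be independent of them. Then
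\begin{equation}\label{eq:split}
\sum_{i=1}^mI\Big(X_i;\,dX_i+\sum_{i'\neq i}X_{i'}+Z\Big)\leq\frac{nd^2}2\log\Big(1+\frac E{\sigma^2}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $s=\lceil m/d\rceil$, so that $d(s-1)\leq m-1$.
For $A\subseteq[m]$, let $T_A$ be $\sum_{i\in A}X_i$ plus a fresh Gaussian noise of covariance $(\sigma^2/d)I_n$.

Fix $i$, and take $s$-element sets $A_1,\dots,A_d$ that contain $i$ and are otherwise disjoint.
The $i$-th output in \eqref{eq:split} can be generated by adding the unused inputs to $T_{A_1}+\dots+T_{A_d}$.
The $T_{A_t}$ are conditionally independent given $X_i$.
Hence the $i$-th term of \eqref{eq:split} is at most
\begin{equation}\label{eq:pieces}
I(X_i;T_{A_1},\dots,T_{A_d})\leq\sum_{t=1}^dI(X_i;T_{A_t}).
\end{equation}

For any $A$, put $nE_A=\sum_{i\in A}\E\|X_i\|^2$. Independence of the inputs gives
\begin{equation}
\sum_{i\in A}I(X_i;T_A)\leq I(X_A;T_A)\leq\frac n2\log\Big(1+\frac{dE_A}{\sigma^2}\Big).
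\end{equation}
Now average \eqref{eq:pieces} over all choices of $A_1,\dots,A_d$ and sum over $i$.
With $A$ a uniformly random $s$-element set, the left side of \eqref{eq:split} is at most
\begin{equation}
\frac{dm}s\,\E_A\sum_{i\in A}I(X_i;T_A)\leq\frac{nd^2}{2\tau}\log\Big(1+\frac{\tau E}{\sigma^2}\Big),
\end{equation}
where $\tau=ds/m\geq1$ and we used Jensen's inequality.
The right side is nonincreasing in $\tau$.
\end{IEEEproof}

\begin{proposition}\label{prop:converse}
For every positive integer $d$, \eqref{eq:mainC} holds, and
\begin{equation}
\Cs^{(k)}(P)\leq\frac{kd^2}2\log\Big(1+\frac{KP}k\Big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
We treat classical cooperation as the case $k=1$.
The mixing variable is independent of the messages, so revealing it to the receivers can only increase $I(M_i;Y_i)$.
We may thus fix its value.
The pairs $(M_i,X_i)$ then fall into mutually independent groups of size at most $k$.

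Partition $[K]$ into sets $J_1,\dots,J_k$, each containing at most one member of every group.
For one of these sets $J$, let $\Omega=(M_i,X_i)_{i\notin J}$.
By no-signaling, $M_J$ is independent of $\Omega$.
Given $\Omega$, the inputs $X_i$, $i\in J$, are independent because they belong to different groups, and all other inputs are known.
Lemma~\ref{lem:split}, applied conditionally, gives
\begin{equation}
\sum_{i\in J}I(M_i;Y_i)\leq\sum_{i\in J}I(X_i;Y_i|\Omega)\leq\frac{nd^2}2\log(1+|J|P).
\end{equation}
Sum over the $k$ sets, and use concavity of the logarithm and Fano's inequality.
\end{IEEEproof}

We next extend the bound of \cite{hm} to no-signaling transmitters.

\begin{proposition}\label{prop:NS}
Every channel $Y_i=\sum_{i'}g_{ii'}X_{i'}+Z_i$ with $K\geq2$ and nonzero cross gains satisfies $D^{\rNS}\leq K/2$.
\end{proposition}
\begin{IEEEproof}
Let $\Omega=(M_i,X_i)_{i\geq3}$, $\Omega'=(\Omega,M_1,X_1)$ and $T=g_{12}X_2+Z_1$.
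By no-signaling, $M_1$ is independent of $\Omega$ and $M_2$ is independent of $\Omega'$. Therefore
\begin{align}
I(M_1;Y_1)&\leq h(g_{11}X_1+T)-h(T|\Omega'),\\
I(M_2;Y_2)&\leq h(g_{22}X_2+Z_2|\Omega')-h(Z_2)\nonumber\\
&\leq h(T|\Omega')-h(Z_1)+n\log\lambda,
\end{align}
where $\lambda=\max\{1,|g_{22}/g_{12}|\}$.
If $|g_{22}|\leq|g_{12}|$, the last step is data processing.
Otherwise, it follows by scaling the output by $g_{12}/g_{22}$ and raising the noise variance back to one.
Adding the two bounds gives
\begin{equation}
R_1+R_2\leq\tfrac12\log\big(1+(|g_{11}|+|g_{12}|)^2P\big)+\log\lambda .
\end{equation}
The claim follows by averaging over all pairs of users.
\end{IEEEproof}

\begin{remark}\label{rmk:generic}
Almost every constant channel matrix has $D^{\rC}=K/2$ \cite{motahari}.
By Proposition~\ref{prop:NS}, a DoF gain from quantum or no-signaling transmitters can occur only on a set of matrices of measure zero.
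\end{remark}

\subsubsection{Achievability}
We give the construction for general $d$.
Fix an integer $B\geq2$ and a number $\delta>0$ such that
\begin{equation}\label{eq:delta}
|a+\kappa b|\geq\delta
\end{equation}
for all integer pairs $(a,b)\neq(0,0)$ with $|a|,|b|<B$.
For $L\geq1$ and $\ell\in[L]$, define
\begin{equation}\label{eq:freq}
\Lambda=1+\frac{(B-1)(1+|\kappa|)}\delta,\qquad
\theta_\ell=\frac{\Lambda^{\ell-1}}{2\delta\sqrt P},
\end{equation}
and put $\gamma=\cos\frac\pi{B+1}$.
Each transmitter will receive $L$ phases as its question.
The next lemma says that the noiseless output $S+\kappa X_i$, read at frequency $\theta_\ell$, is correlated with the $\ell$-th phase of user $i$.
The correlation bound depends on neither $K$ nor $L$.

\begin{lemma}\label{lem:strategy}
There is a quantum cooperation with questions $Q_i=(Q_{i,1},\dots,Q_{i,L})\in[0,1)^L$ and real outputs $X_i$ with the following property.
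If the questions are independent and uniform, then for all $i\in[K]$ and $\ell\in[L]$, we have $\E X_i^2=P$ and
\begin{equation}\label{eq:corr}
\E\,\ee\big(\theta_\ell(S+\kappa X_i)-Q_{i,\ell}\big)\geq\gamma^2,
\end{equation}
where the left side is real.
\end{lemma}
\begin{IEEEproof}
Write $\beta=1/(2\sqrt P)=\delta\theta_1$ and $\theta=(\theta_1,\dots,\theta_L)$.
Bold symbols $\mathbf a,\mathbf b$ range over $\{-(B-1),\dots,B-1\}^L$.

\emph{Step 1: Separation of frequencies.}
We claim that
\begin{equation}\label{eq:sep}
|(\mathbf a+\kappa\mathbf b)\cdot\theta|\geq\beta\qquad\text{if }(\mathbf a,\mathbf b)\neq(\mathbf 0,\mathbf 0).
\end{equation}
Let $\ell$ be the largest index with $(a_\ell,b_\ell)\neq(0,0)$.
By \eqref{eq:delta} and \eqref{eq:freq}, the left side is at least
\begin{equation}
\delta\theta_\ell-\delta(\Lambda-1)\sum_{\ell'<\ell}\theta_{\ell'}=\delta\theta_1=\beta .
\end{equation}

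\emph{Step 2: Two densities.}
Let $g(\xi)=\sqrt{2/\beta}\cos(\pi\xi/\beta)$ for $|\xi|\leq\beta/2$, and $g(\xi)=0$ otherwise.
Put $\varphi=|\hat g|^2$.
By Plancherel's theorem, $\varphi$ is a probability density on $\mathbb R$ with second moment $\|g'\|_2^2/(4\pi^2)=1/(4\beta^2)=P$.
Since $\hat\varphi=g*g$,
\begin{equation}\label{eq:band}
\hat\varphi\geq0,\qquad\hat\varphi(0)=1,\qquad\hat\varphi(\xi)=0\ \text{ for }|\xi|\geq\beta.
\end{equation}

For $t=0,\dots,B-1$, let $\alpha_t=\sqrt{\frac2{B+1}}\sin\frac{\pi(t+1)}{B+1}$, and put
\begin{equation}
F(u)=\Big|\sum_{t=0}^{B-1}\alpha_t\ee(tu)\Big|^2=\sum_{|a|<B}w_a\ee(au).
\end{equation}
We have $\alpha_t>0$, $\sum_t\alpha_t^2=1$ and $\alpha_{t-1}+\alpha_{t+1}=2\gamma\alpha_t$, where $\alpha_{-1}=\alpha_B=0$.
Hence $w_a=w_{-a}\geq0$, $w_0=1$ and $w_{\pm1}=\gamma$.
In particular, $F$ is a probability density on $\mathbb R/\mathbb Z$.
For vector indices, put $w_{\mathbf a}=\prod_\ell w_{a_\ell}$ and $\alpha_{\mathbf t}=\prod_\ell\alpha_{t_\ell}$.

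\emph{Step 3: The state and the measurements.}
Each transmitter holds a system with orthonormal basis $|\mathbf t\rangle$, $\mathbf t\in\{0,\dots,B-1\}^L$.
The shared state is the product of $L$ GHZ-type states,
\begin{equation}
|\psi\rangle=\sum_{\mathbf t}\alpha_{\mathbf t}|\mathbf t\rangle^{\otimes K}.
\end{equation}
For a question $q\in[0,1)^L$, define the nonnegative function
\begin{equation}
f_q(x)=\varphi(x)\prod_{\ell=1}^LF(\kappa\theta_\ell x-q_\ell).
\end{equation}
Expanding the product gives
\begin{equation}\label{eq:orth}
\hat f_q(\mathbf a\cdot\theta)=\sum_{\mathbf b}w_{\mathbf b}\,\ee(-\mathbf b\cdot q)\,\hat\varphi\big((\mathbf a+\kappa\mathbf b)\cdot\theta\big).
\end{equation}
By \eqref{eq:sep} and \eqref{eq:band}, this is $1$ for $\mathbf a=\mathbf 0$ and $0$ otherwise.
Now let $|\chi_x\rangle=\sum_{\mathbf t}\ee((\mathbf t\cdot\theta)x)|\mathbf t\rangle$ and
\begin{equation}
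\Pi_q(dx)=f_q(x)\,|\chi_x\rangle\langle\chi_x|\,dx .
\end{equation}
The $(\mathbf t,\mathbf t')$ entry of $\int\Pi_q(dx)$ is $\hat f_q((\mathbf t-\mathbf t')\cdot\theta)$, so the integral is the identity.
Thus $\Pi_q$ is a POVM for every $q$.
Transmitter $i$ measures $\Pi_{Q_i}$, and $X_i$ is the outcome.

\emph{Step 4: The resulting distribution.}
With $s=\sum_ix_i$, the inner product of $\bigotimes_i|\chi_{x_i}\rangle$ with $|\psi\rangle$ is $\sum_{\mathbf t}\alpha_{\mathbf t}\ee(-(\mathbf t\cdot\theta)s)$.
The density of $X_{[K]}$ given the questions is therefore
\begin{equation}\label{eq:joint}
\Psi(s)\prod_{i=1}^Kf_{Q_i}(x_i),
\end{equation}
where
\begin{equation}
\Psi(s)=\prod_{\ell=1}^LF(\theta_\ell s)=\sum_{\mathbf a}w_{\mathbf a}\,\ee((\mathbf a\cdot\theta)s).
\end{equation}
Averaging over the questions, $X_{[K]}$ has density $\Psi(s)\prod_i\varphi(x_i)$.
By \eqref{eq:sep} with $\mathbf b=\mathbf 0$ and \eqref{eq:band}, we have $\int\Psi(x+y)\varphi(x)\,dx=1$ for every $y$.
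Since $K\geq2$, each $X_i$ has density $\varphi$, and $\E X_i^2=P$. Furthermore,
\begin{equation}\label{eq:S}
\E\,\ee(\theta_\ell S)=\sum_{\mathbf a}w_{\mathbf a}\,\hat\varphi(\theta_\ell+\mathbf a\cdot\theta)^K\geq\gamma .
\end{equation}
Indeed, all terms are nonnegative, and the term with $a_\ell=-1$ and all other coordinates zero equals $\gamma$.

Finally, \eqref{eq:joint} shows that, conditionally on $X_{[K]}$, the variable $\kappa\theta_\ell X_i-Q_{i,\ell}$ has density $F$ modulo one. Hence
\begin{equation}
\E\big[\ee(\kappa\theta_\ell X_i-Q_{i,\ell})\,\big|\,X_{[K]}\big]=\gamma .
\end{equation}
Together with \eqref{eq:S}, this gives \eqref{eq:corr}.
\end{IEEEproof}

We now turn the correlation into a rate.
For later use, the noise may depend on the inputs.

\begin{lemma}\label{lem:rate}
In the setting of Lemma~\ref{lem:strategy}, let $W=S+\kappa X_i+N$, where $N$ is any random variable with $\E N^2\leq2$.
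Put $\zeta=\sin\frac\pi{B+1}+2\pi\theta_L$. Then
\begin{equation}
I(Q_i;W)\geq L\max\Big\{(1-\zeta^2)_+^2,\ \log\frac2{3\zeta}\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U_\ell\in[-\frac12,\frac12)$ be $\theta_\ell W-Q_{i,\ell}$ reduced modulo one.
The $Q_{i,\ell}$ are independent and uniform, so
\begin{equation}
I(Q_i;W)\geq\sum_\ell I(Q_{i,\ell};W)\geq-\sum_\ell h(U_\ell).
\end{equation}
We have $|1-\ee(x+y)|\leq|1-\ee(x)|+2\pi|y|$.
By \eqref{eq:corr} and Minkowski's inequality,
\begin{equation}
\|1-\ee(U_\ell)\|_2\leq\sqrt{2-2\gamma^2}+2\sqrt2\pi\theta_L=\sqrt2\,\zeta .
\end{equation}
Equivalently, $\E\cos2\pi U_\ell\geq1-\zeta^2$.

The quantity $-h(U_\ell)$ is the relative entropy of $U_\ell$ with respect to the uniform distribution.
The variational formula for relative entropy, together with $\int_0^1e^{\lambda\cos2\pi u}du\leq e^{\lambda^2/4}$, gives
\begin{equation}
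-h(U_\ell)\geq\sup_{\lambda\geq0}\Big\{\lambda(1-\zeta^2)-\frac{\lambda^2}4\Big\}=(1-\zeta^2)_+^2 .
\end{equation}
Also, $1-\cos2\pi u\geq8u^2$ for $|u|\leq\frac12$, so $\E U_\ell^2\leq\zeta^2/8$.
The Gaussian entropy bound yields $h(U_\ell)\leq\frac12\log(\pi e\zeta^2/4)\leq\log(3\zeta/2)$.
\end{IEEEproof}

\begin{proposition}\label{prop:achiev}
Let $d=\mu/\nu\notin\{0,1,2\}$ be in lowest terms with $\nu\geq1$, and let $B=\max\{|\mu-\nu|,\nu\}$. For every $K\geq2$,
\begin{equation}\label{eq:achiev}
D^{\rQ}\geq K\max\Big\{\frac1{23},\ \frac12-\frac1{\log B}\Big\}.
\end{equation}
If $d\geq3$ is an integer, then \eqref{eq:mainQ} also holds.
\end{proposition}
\begin{IEEEproof}
Since $\kappa=(\mu-\nu)/\nu\notin\{0,\pm1\}$, we have $B\geq2$.
The integer solutions of $a+\kappa b=0$ are the multiples of $(\nu-\mu,\nu)$.
Thus \eqref{eq:delta} holds with $\delta=1/\nu$, and
\begin{equation}
\Lambda\leq1+(B-1)(2B-1)\leq2B^2 .
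\end{equation}
Fix $\epsilon>0$ and take the largest $L$ with $\theta_L\leq\epsilon$.
Then $L=\log P/(2\log\Lambda)+O(1)$ as $P\to\infty$.
Apply Lemmas~\ref{lem:coding} and~\ref{lem:rate}, let $P\to\infty$, and then let $\epsilon\to0$. This gives
\begin{equation}\label{eq:perlevel}
\frac{D^{\rQ}}K\geq\frac{\max\{\gamma^4,\ \log(B/5)\}}{\log\Lambda}.
\end{equation}
The right side is at least
\begin{equation}\label{eq:large}
\frac{\log(B/5)}{\log(2B^2)}=\frac12-\frac{\log(5\sqrt2)}{\log(2B^2)}\geq\frac12-\frac1{\log B}.
\end{equation}
It remains to check the constant $1/23$.
For $B=2$, the right side of \eqref{eq:perlevel} is at least $1/(16\log4)>1/23$.
For $3\leq B\leq12$, it is at least $1/(4\log288)>1/23$.
For $B\geq13$, the middle expression in \eqref{eq:large} exceeds $0.16$.

Now let $d\geq3$ be an integer.
For the bound at finite power, run the construction with $B=2$ and $\delta=1$, so that $\Lambda=d+1$.
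If $P\geq10^4$, choose
\begin{equation}\label{eq:L}
L=1+\Big\lfloor\frac{\log(\sqrt P/100)}{\log(d+1)}\Big\rfloor .
\end{equation}
Then $\theta_L\leq1/200$ and $\zeta<0.9$, so each user achieves the rate $L/28$.
If $P<10^4$, use the code of power $10^4$ during a fraction $P/10^4$ of the time.
In both cases the rate per user is at least $c_d\log(1+P)$ for a suitable $c_d\in(0,\frac12]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:depth}]
Theorem~\ref{thm:main} and the upper bound in Theorem~\ref{thm:depth} follow from Propositions~\ref{prop:converse}--\ref{prop:achiev}.
For the lower bound, form $m=\lfloor K/k\rfloor\geq K/(2k)$ disjoint groups of $k$ users, and let the groups take turns at power $mP$.
By \eqref{eq:mainQ}, or by single-user coding if $k=1$, the sum rate is at least
$c_dk\log(1+mP)\geq\frac{c_d}2k\log(1+KP/k)$.
\end{IEEEproof}

\begin{remark}
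For $B=2$, the state $|\psi\rangle$ consists of $L$ ordinary $K$-qubit GHZ states.
Hence \eqref{eq:mainQ} needs only $O(\log(2+P))$ qubits per transmitter and channel use, independently of $K$.
No measurement acts jointly on different channel uses.
\end{remark}

\subsection{Other channel gains}
If $d=0$, no-signaling makes $Y_i$ independent of $M_i$, so all three sum capacities vanish.
If $d=1$, the receivers are statistically identical and each can decode every message, so all three DoF equal one.
The following theorem covers every other value except $d=2$.

\begin{theorem}\label{thm:gains}
Fix $d\notin\{0,1,2\}$. As $K\to\infty$,
\begin{equation}
\frac{D^{\rQ}}{D^{\rC}}=
\begin{cases}
\Theta(K)&\text{if $d$ is a positive integer},\\
\Omega(\sqrt K)&\text{if $d$ is a negative integer},\\
\Theta(\log K)&\text{if $d\in\mathbb Q\setminus\mathbb Z$},\\
1&\text{if $d$ is irrational},
\end{cases}
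\end{equation}
where the implied constants may depend on $d$.
\end{theorem}

For rational $d$, Propositions~\ref{prop:NS} and~\ref{prop:achiev} give $D^{\rQ}=\Theta(K)$, so only $D^{\rC}$ has to be estimated.
For independent random vectors, write
\begin{equation}
\iota(U|V)=I(U;U+V)=h(U+V)-h(V).
\end{equation}
The first and third inequalities below are forms of the Kaimanovich--Vershik and Ruzsa triangle inequalities \cite{km}.

\begin{lemma}\label{lem:ruzsa}
For independent random vectors with finite second moments and finite differential entropies, and any positive integer $a$,
\begin{align}
\iota(U|V+W)&\leq\iota(U|V),\label{eq:r1}\\
\iota(aU|V_1+\dots+V_a)&\leq\textstyle\sum_{t=1}^a\iota(U|V_t),\label{eq:r2}\\
\iota(\pm U|W)&\leq\iota(U|V)+\iota(V|W).\label{eq:r3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Inequality \eqref{eq:r1} is data processing, and \eqref{eq:r2} is proved as in \eqref{eq:pieces}.
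For the plus sign in \eqref{eq:r3}, use \eqref{eq:r1} to get
$h(U+W)\leq h(U+V+W)\leq\iota(U|V)+h(V+W)$.
For the minus sign,
\begin{align}
h(W-U)&=I(W-U;U+V)+h(W-U|U+V)\nonumber\\
&\leq I(U;U+V)+h(W+V).
\end{align}
Subtract $h(W)$ in both cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gains}]
The first case follows from Theorem~\ref{thm:main} and $D^{\rC}\geq1$.

\emph{Converse for the other rational gains.}
Fix the shared randomness, so that the inputs are independent.
Let $\tilde X_i$ be $X_i$ plus independent Gaussian noise of variance $\sigma^2=1/(K-1+d^2)$ per coordinate.
Then $Y_i$ can be generated as $d\tilde X_i+\sum_{i'\neq i}\tilde X_{i'}$.
By \eqref{eq:r1},
\begin{equation}\label{eq:start}
I(M_i;Y_i)\leq\iota(d\tilde X_i|W)
\end{equation}
for any nonempty sum $W$ of distinct $\tilde X_{i'}$ with $i'\neq i$.

Call a sum of $k$ distinct $\tilde X_i$ a $k$-block, and let $f(k)$ be the average differential entropy of a $k$-block.
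By \eqref{eq:r1}, the increments $\Delta_k=f(k+1)-f(k)\geq0$ are nonincreasing. Also,
\begin{equation}
f(K)-f(1)\leq n\Gamma,\qquad\Gamma:=\tfrac12\log\big(K(1+P/\sigma^2)\big).
\end{equation}
Hence $\Delta_k\leq n\Gamma/k$.
Note that $\Gamma=\frac12\log P+O(1)$ for fixed $K$.
Below, the index $i$ and all blocks are chosen uniformly at random with disjoint index sets, and we average over this choice.

Suppose that $d=-a$ is a negative integer.
Let $k=\lfloor\sqrt K\rfloor$ and $k'=K-1-ak$, which is positive for large $K$.
Let $V$ be a sum of $a$ $k$-blocks, and let $W$ be a $k'$-block.
By \eqref{eq:r3} and \eqref{eq:r2}, the average of \eqref{eq:start} is at most
\begin{equation}
a\Delta_k+f(K-1)-f(k')\leq an\Gamma\Big(\frac1k+\frac k{k'}\Big).
\end{equation}
Fano's inequality gives $D^{\rC}\leq(2a+o(1))\sqrt K$.

Next, suppose that $d=\mu/\nu$ in lowest terms with $\nu\geq2$, and put $m=\max\{|\mu|,\nu\}$.
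Take any $k\geq1$ with $(m+1)k<K$.
Let $V$ be a sum of $m$ $k$-blocks, and let $W$ be another $k$-block.
Scaling, \eqref{eq:r3}, and $h(\nu W)\geq h(W)$ give
\begin{align}
\iota(d\tilde X_i|W)&=\iota(\mu\tilde X_i|\nu W)\nonumber\\
&\leq\iota\big(|\mu|\tilde X_i\big|V\big)+\iota(V|\nu W)\nonumber\\
&\leq\iota\big(|\mu|\tilde X_i\big|V\big)+\iota(\nu W|V)\nonumber\\
&\qquad+h(V)-h(W).
\end{align}
By \eqref{eq:r1} and \eqref{eq:r2}, the average is at most
\begin{multline}
|\mu|\Delta_k+\nu\big(f(2k)-f(k)\big)+f(mk)-f(k)\\
\leq(2m+1)\big(f(mk)-f(k)\big).
\end{multline}
The choices $k=1,m,\dots,m^{p-1}$ are admissible for $p=\lfloor\log_mK\rfloor-1$, and the corresponding bounds telescope.
Therefore $D^{\rC}\leq(2m+1)K/p$ when $p\geq1$.

\emph{Achievability for non-integer rational gains.}
We use the digit construction familiar from \cite{cjs,eo}.
Let $N=|\mu|+\nu K$ and $X_i=\nu\sum_{\ell=0}^{L-1}\xi_{i,\ell}N^\ell$, where the $\xi_{i,\ell}$ are independent uniform bits. Then
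\begin{equation}
Y_i-Z_i=\sum_{\ell=0}^{L-1}N^\ell\Big(\mu\xi_{i,\ell}+\nu\sum_{i'\neq i}\xi_{i',\ell}\Big).
\end{equation}
The coefficients lie in a fixed set of $N$ consecutive integers, so the sum determines them.
Their residues modulo $\nu$ determine $X_i$.
Thus $I(X_i;Y_i)\geq L\log2-H(\lfloor Z_i\rfloor)$ at power at most $\nu^2N^{2L}$.
Lemma~\ref{lem:coding} gives $D^{\rC}\geq K\log2/\log N$.

\emph{Irrational gains.}
Here $D^{\rC}=K/2$ is known \cite{eo,wsv}, and we recall a short argument.
If $b$ is the denominator of a continued-fraction convergent of $d$, then $xd$ is at distance at least $1/(2b)$ from $\mathbb Z$ for all integers $0<|x|<b$.
Let $X_i/b$ be uniform on $\{0,\dots,b-1\}$, and take $P=b^4$.
Noiseless outputs with different values of $X_i$ differ by at least $1/2$.
Hence $I(X_i;Y_i)\geq\log b-H(\lfloor4Z_i\rfloor)$.
Letting $b\to\infty$ gives $D^{\rC}\geq K/2$, and Proposition~\ref{prop:NS} completes the proof.
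\end{IEEEproof}

\subsection{Gaussian fading ICs}
We return to the conjecture of \cite{nam}.
Let $g_{ii}=d$ and $g_{ii'}=1$ for $i'\neq i$, and consider
\begin{equation}\label{eq:fading}
Y_i=u_i\sum_{i'\in[K]}(g_{ii'}+G_{ii'})\,v_{i'}X_{i'}+Z_i .
\end{equation}
The fading state $(u,v,G)$ is i.i.d.\ over time and independent of the messages, the shared resource and the noise.
Its distribution is arbitrary subject to $1\leq|u_i|,|v_i|\leq A$ and $|G_{ii'}|\leq\eta$.

\begin{corollary}\label{cor:fading}
Let $d\geq3$ be an integer, $P\geq10^4$ and $\eta^2K^2P\leq1$.
Even if all terminals know the whole fading sequence in advance,
\begin{equation}
\Cs^{\rC}(P)\leq\frac{d^2}2\log(1+2A^4KP)+A^4 .
\end{equation}
If transmitter $i$ knows only the current $v_i$ and receiver $i$ knows only the current $u_i$, then $\Cs^{\rQ}(P)\geq c_dK\log(1+P)$.
For $\eta=0$, we also have $D^{\rC}\leq d^2$ and $D^{\rQ}\geq K/23$.
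\end{corollary}
\begin{IEEEproof}
For the converse, fix the fading sequence and the shared randomness.
The vectors $X_i'=v_iX_i$, with the product taken coordinatewise, are independent and have energy at most $nA^2P$.
The normalized output $Y_i/u_i$ is obtained by adding independent noise to $Y_i'+Y_i''$, where
\begin{equation}
Y_i'=\sum_{i'}g_{ii'}X'_{i'}+Z_i',\qquad Y_i''=\sum_{i'}G_{ii'}X'_{i'}+Z_i'',
\end{equation}
and $Z_i',Z_i''$ are independent Gaussian noises of variance $1/(2A^2)$ per coordinate. Hence
\begin{align}
I(M_i;Y_i)&\leq I(X_i';Y_i')+h(Y_i'')-h(Z_i'')\nonumber\\
&\leq I(X_i';Y_i')+nA^4\eta^2KP .
\end{align}
Sum over $i$ and apply Lemma~\ref{lem:split}.

For the achievability, transmitter $i$ generates $X_i$ as in Lemma~\ref{lem:strategy} and sends $X_i/v_i$, which does not increase the energy.
Receiver $i$ divides by $u_i$ and obtains $S+\kappa X_i+N_i$, where $N_i=Z_i/u_i+\sum_{i'}G_{ii'}X_{i'}$.
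Since $\E N_i^2\leq1+\eta^2K^2P\leq2$, Lemma~\ref{lem:rate} applies, and the rates in the proof of Proposition~\ref{prop:achiev} are unchanged.
\end{IEEEproof}

Taking $u_i=v_i=1$ and a constant $G$ shows that, at each fixed $P\geq10^4$ and for large $K$, the advantage holds on an open set of channel matrices.

\section{Conclusion and Discussion}
A quantum advantage in network capacity does not require a channel that tests a winning condition, and it can change the pre-log of the capacity.
On the symmetric Gaussian IC with a fixed integer gain $d\geq3$, the classical DoF are bounded and the entangled DoF grow linearly in the number of users.
The entanglement depth determines the order of the sum capacity between these extremes.

The case $d=2$ is not settled.
The classical bound $D^{\rC}\leq4$ holds, but our construction is unavailable because \eqref{eq:delta} fails for $\kappa=1$.
For negative integers $d$, we have not determined the exact order of the gain.
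We also have not treated the part of the conjecture in \cite{nam} that concerns Gaussian MACs.

The constants were not optimized.
Theorem~\ref{thm:main} certifies a DoF gain at $d=3$ for $K\geq208$, and Proposition~\ref{prop:NS} excludes one for $K=2$.
The least $K$ for which a gain occurs is unknown.
Finally, the construction assumes ideal GHZ states, and it would be useful to know how much of the gain remains under local noise on the shared systems.

\end{document}
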